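# How fast can central conic cuts approximate a convex body?

Claude

*Autonomous unpublished manuscript*

A cutting surface method encloses a convex body $\Gamma\subset\mathbb R^m$ in a decreasing sequence of sets. Each step intersects the current set with a cone whose apex is interior to that set. We ask how few steps can bring the sequence within distance $\delta$ of $\Gamma$. The dimension $m\ge3$ is fixed, the initial set is bounded and contains $\Gamma$ in its interior, and the cuts may be chosen with full knowledge of $\Gamma$.

With arbitrary convex cones, the worst case over bodies of given thickness and clearance has order $\delta^{-(m-1)/m}$, up to a logarithmic factor when $m=3$. For every body with $C^2$ boundary and positive curvature the order is $\delta^{-1/2}$, whereas half-spaces need $\delta^{-(m-1)/2}$. If each cut must be the smallest one with its apex, the count for these smooth bodies rises to $\delta^{-\alpha/2+o(1)}$. Here $\alpha>m-2$ is the infimum of the exponents of complete ball packings of an $(m-1)$-dimensional cube. So for these bodies the strongest cuts are slower than suitably weakened ones. For ellipsoids with $m\ge5$, this already happens among second order cone cuts with injective operators.

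Key words: cutting surface, central cut, conic programming, outer approximation, Apollonian packing

MSC Subject Classification: Primary: 90C25, 52A27; Secondary: 90C51, 52C17

---

**1. Introduction** The subject of this paper is the following approximation problem:

"Given convex bodies $\Gamma\subset\operatorname{int}\Omega_0$ in $\mathbb R^m$, cut $\Omega_0$ down to within distance $\delta$ of $\Gamma$ using as few central conic cuts as possible."

The cuts come from the algorithm of Basescu and Mitchell [2], which builds outer approximations of $\Gamma$ by the rule

$$\Omega_i=\Omega_{i-1}\cap\{y:A_i^*(v_i-y)\in K_i\}.\tag{1}$$

Here $K_i$ is a self-scaled cone, $A_i$ is injective, and the query point $v_i$ is an approximate analytic center of $\Omega_{i-1}$. Their analysis bounds the time until a center falls in $\Gamma$. It does not say how well the sets $\Omega_i$ can describe $\Gamma$, which matters when the cuts are kept and reused for many objectives.

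We keep the geometry of (1): each cut is a cone whose apex is interior to the current set. We allow any interior apex outside $\Gamma$, since every interior point minimizes the barrier plus some linear objective. We count one cut per oracle call, whatever the dimension of its cone.

The restriction on the apex makes the cuts interact. A strong cut removes more of the unwanted region, but it also removes possible apexes for later cuts. For fixed $m\ge3$ and $\delta\to0$ we prove the following, where *smooth* means $C^2$ with positive curvature.

- With arbitrary cones, every smooth body needs $\Theta(\delta^{-1/2})$ cuts (*Theorem 5.1*).
- With arbitrary cones, $O(\delta^{-(m-1)/m})$ cuts suffice for every convex body. Among bodies of given thickness and clearance from $\partial\Omega_0$, this order is exact for $m\ge4$. It is exact up to a factor $(\ln\frac1\delta)^{1/3}$ for $m=3$ (*Theorems 6.1* and *7.1*).
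- For an ellipsoid, $O(\delta^{-1-(m-3)/(2e)}\ln^{m-1}\frac1\delta)$ second order cone cuts with injective operators suffice (*Theorem 8.1*).
- If every cut is the smallest cone with its apex that contains $\Gamma$, every smooth body needs $\delta^{-\alpha/2+o(1)}$ cuts. The number $\alpha\in(m-2,m-1)$ is the optimal exponent for filling an $(m-1)$-dimensional cube with disjoint balls (*Theorem 10.1*).

The first two upper bounds use cuts of the form (1) with $K_i$ an orthant and $A_i$ not necessarily injective. All the upper bounds are existence results. The lower bounds apply to every method that keeps its cuts and queries inside its current set.

*Section 2* reviews earlier results, and *Sections 3* and *4* set up the tools. In *Section 5* we show how to weaken cuts so that they leave room for each other. *Sections 6* and *7* treat arbitrary bodies and *Section 8* treats ellipsoids. The packing results of *Section 9* are applied to the strongest cuts in *Section 10*.

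**2. Previous Work** Analytic center methods were analyzed for multiple linear cuts by Ye [17], for semidefinite cuts by Oskoorouchi and Goffin [13], and for self-scaled cuts in [2]. These results concern finding one feasible point.

For half-spaces the approximation problem is classical. Dudley [5] showed that $O(\delta^{-(m-1)/2})$ of them suffice for any convex body, and Bronshtein and Ivanov [4] proved the analogous bound for vertices. This order is necessary for every smooth body; see Gruber [7]. In *Section 6* we use a variant of the covering by Macbeath regions of Ewald, Larman and Rogers [6], a technique applied to polytope approximation in [1].

An intersection of smallest circumscribed cones is a visual hull in the sense of Laurentini [10]. The duality between these cones and plane sections is well known; see [15]. There the viewpoints are not required to lie in the previous cones. We know of no earlier approximation rates under that requirement.

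Exponents of infinite disk packings were studied by Melzak [12]. Larman [8, 9] proved that, for $d\ge2$, the infimum of the Hausdorff dimensions of the residual sets of ball packings of a $d$-cube exceeds $d-1$. We will use this theorem. Megeney [11] considered packings by other convex bodies. Boyd [3] showed that the exponent of the Apollonian packing equals the dimension of its residual set, which is $1.305686\ldots$ by Vytnova and Wormell [16].

**3. Assumptions and Notations** Throughout, $m\ge3$ and $d=m-1$. The sets $\Gamma\subset\operatorname{int}\Omega_0$ are compact and convex with nonempty interior. We write $B$ for the closed unit ball, $\mathbb S$ for its boundary, and $B(x,r)$ for an open ball. The support function of $\Gamma$ is $h$, and that of a polytope $\Pi$ is $h_\Pi$.

**Definition 3.1** *A* cut *with apex $v$ is a set $v+\mathcal C\supseteq\Gamma$, where $\mathcal C$ is a closed convex cone. A* run *of length $k$ is a sequence of cuts such that*
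$$\Omega_i=\Omega_{i-1}\cap(v_i+\mathcal C_i),\qquad v_i\in\operatorname{int}(\Omega_{i-1})\setminus\Gamma,\qquad i=1,\dots,k.$$
*It has* accuracy $\delta$ *if $\Omega_k\subseteq\Gamma+\delta B$.*

The smallest cut with apex $v$ is $V(v)=v+\mathbb R_+(\Gamma-v)$. We call it *tight*. A *second order cone cut* has the form in (1), with $K_i$ a Lorentz cone (possibly $\mathbb R_+$) and $A_i$ injective. Let $N(\delta)$, $N_{\rm tight}(\delta)$ and $N_{\rm soc}(\delta)$ be the least lengths of runs of accuracy $\delta$ made of arbitrary, tight and second order cone cuts, respectively.

Let $\mathcal G_\varepsilon$ be the class of bodies $\Gamma$ that contain a ball of radius $\varepsilon$ and satisfy $\Gamma+\varepsilon B\subseteq\Omega_0$.

We always take $\delta$ small. The positive constants $c,C$ may change from line to line. They may depend on $m$, $\Omega_0$, $\varepsilon$ and a chosen exponent $t$, and on $\Gamma$ when a single smooth body is considered. They never depend on $\delta$.

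We use one standard consequence of the monotonicity of surface area. If $T\subset\mathbb R^n$ is convex and $W$ is a ball of radius $b$, then

$$\operatorname{vol}\{x\in W:\operatorname{dist}(x,\partial T)\le s\}\le Csb^{n-1}.\tag{2}$$

**4. Preliminaries on caps** The *cap* of a point $y\notin\Gamma$ is
$$S(y)=\{u\in\mathbb S:\langle u,y\rangle>h(u)\}.$$
It is the intersection of $\mathbb S$ with a nonempty open convex cone, so it is connected. Its boundary in $\mathbb S$ is given by $\langle u,y\rangle=h(u)$.

**Lemma 4.1** *Let $v,y\notin\Gamma$. Then $y\in V(v)$ if and only if $S(y)\cap\partial S(v)=\emptyset$. If the closure of $S(y)$ misses $\partial S(v)$, then $y\in\operatorname{int}V(v)$.*

PROOF. The polar cone of $V(v)-v$ is $\{u:h(u)\le\langle u,v\rangle\}$. It is pointed, because $\Gamma$ has interior, and so it is generated by its boundary. Hence
$$V(v)=\{y:\langle u,y\rangle\le h(u)\text{ for all }u\in\partial S(v)\}.$$
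Both statements follow, the second because $\partial S(v)$ is compact. □

Now let $\Gamma$ be smooth, and let $x\in\partial\Gamma$ have outer unit normal $u$. By Blaschke's rolling theorem [14, Section 3.2], there are constants $a_0,b_0>0$ such that

$$a_0|w-u|^2\le h(w)-\langle w,x\rangle\le b_0|w-u|^2\qquad(w\in\mathbb S).\tag{3}$$

Each $y\notin\Gamma$ equals $x+\tau u$ for a unique such pair, with $\tau=\operatorname{dist}(y,\Gamma)$. We call $u$ the normal of $y$. From (3),

$$\{w\in\mathbb S:|w-u|^2<\tau/(b_0+\tau/2)\}\subseteq S(y)\subseteq\{w\in\mathbb S:|w-u|^2<\tau/a_0\}.\tag{4}$$

**Lemma 4.2** *Let $\Gamma,x,u$ be as above. Let $w\in\mathbb S$, and let $v$ satisfy $|v|\le R$ and $\langle u,v\rangle,\langle w,v\rangle\ge1/R$. Put*
$$g(\cdot)=\frac{h(\cdot)-\langle\cdot,x\rangle}{\langle\cdot,v\rangle}.$$
*If $0\le\ell\le\sqrt{g(w)}$, there is $w'\in\mathbb S$ with $\langle w',v\rangle>0$, $|w'-w|\le C_R\ell$ and $\sqrt{g(w')}=\sqrt{g(w)}-\ell$.*

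PROOF. We may assume $\ell>0$. Rescale $u$ and $w$ to the hyperplane $\langle\cdot,v\rangle=1$. There $g$ is convex and vanishes at $u$. Moving a fraction $\theta$ of the way from $w$ to $u$ therefore multiplies $g$ by at most $1-\theta$. The required value is reached with $\theta\le2\ell/\sqrt{g(w)}$. By (3), $|w-u|\le C_R\sqrt{g(w)}$. □

**5. The order of the cuts** We will place the apexes at the vertices of a shrinking polytope, and keep each cut weak enough to spare the rest of that polytope.

Assume $0\in\operatorname{int}\Gamma$. Let $\Pi$ be a polytope with $\nu$ vertices such that $\Gamma\subset\operatorname{int}\Pi$ and $\Pi\subset\operatorname{int}\Omega_0$. For a vertex $v$, let $\mathcal N(v)$ be the open cone of all $u$ for which $v$ is the only maximizer of $\langle u,\cdot\rangle$ on $\Pi$.

**Lemma 5.1** *Consider finitely many cuts with distinct apexes, each of the form*
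$$\{y:\langle u,y-\lambda v\rangle\le0\text{ for all }u\in Z\}.\tag{5}$$
*Here $v$ is a vertex, $0<\lambda\le1$, and $Z\subset\mathcal N(v)$ is a nonempty compact set on which $\langle u,\lambda v\rangle>h(u)$. Listed by nonincreasing $\lambda$, these cuts form a run.*

PROOF. Every apex is in $\operatorname{int}(\Omega_0)\setminus\Gamma$. An apex listed after $\lambda v$ belongs to $\lambda\Pi\setminus\{\lambda v\}$, so it satisfies all the inequalities (5) strictly. □

For $y\in\Pi\setminus\Gamma$ define
$$I(y)=\{\lambda:h(u)<\lambda h_\Pi(u)<\langle u,y\rangle\text{ for some }u\}.$$
Because $S(y)$ is connected, $I(y)$ is an open subinterval of $(0,1)$.

**Lemma 5.2** *Let $\Gamma'\subseteq\Pi$ be a convex body with $\Gamma\subset\operatorname{int}\Gamma'$. Suppose a finite set $L$ meets $I(y)$ for every $y\in\partial\Gamma'$. Then some run of at most $\nu|L|$ polyhedral cuts ends inside $\Gamma'$.*

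PROOF. For each $y\in\partial\Gamma'$ choose $\lambda\in L\cap I(y)$ and a corresponding $u$. After a small perturbation, $u$ lies in some $\mathcal N(v)$. By compactness, finitely many of the half-spaces $\langle u,\cdot-\lambda v\rangle\le0$ exclude all of $\partial\Gamma'$. Group them by the pair $(\lambda,v)$ and apply *Lemma 5.1*. The final set is convex, contains $\Gamma$ and misses $\partial\Gamma'$, so it lies in $\Gamma'$. □

**Theorem 5.1** *If $\Gamma$ is smooth, then $c\delta^{-1/2}\le N(\delta)\le C\delta^{-1/2}$.*

PROOF. For each vertex $v$ define $\lambda_v>0$ by $\lambda_vv\in\partial\Gamma$. Let $\ell$ be a small multiple of $\sqrt\delta$. Let $L$ consist of the numbers $\lambda_v+(j\ell)^2<1$, over all vertices $v$ and integers $j\ge1$. Then $|L|\le\nu/\ell$.

Let $y$ be at distance $\delta$ from $\Gamma$, with normal $w$. Choose $v$ with $\langle w,v\rangle=h_\Pi(w)$, and define $g$ as in *Lemma 4.2* with $x=\lambda_vv$. Wherever $\langle\cdot,v\rangle>0$ we have $h/h_\Pi\le\lambda_v+g$, with equality at $w$. In particular, $I(y)$ contains the interval $(\lambda_v+g(w),\ \lambda_v+g(w)+c\delta)$.

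If $g(w)<\ell^2$, this interval contains $\lambda_v+\ell^2$. Otherwise *Lemma 4.2* gives a point $w'$, which lies in $S(y)$ by (4). Then $I(y)$ extends down to $\lambda_v+(\sqrt{g(w)}-\ell)^2$, so it contains $\lambda_v+(j\ell)^2$ for $j=\lfloor\sqrt{g(w)}/\ell\rfloor$. *Lemma 5.2* with $\Gamma'=\Gamma+\delta B$ gives the upper bound.

For the lower bound, note that a run of accuracy $\delta$ removes every point $y$ at distance $2\delta$ from $\Gamma$. So $y\notin V(v_i)$ for some $i$. By *Lemma 4.1* and (4), the $C\sqrt\delta$-neighborhoods of the sets $\partial S(v_i)$ cover $\mathbb S$. Each has measure at most $C\sqrt\delta$, by (2) applied to the cone over $S(v_i)$. □

**6. An upper bound for arbitrary bodies** Without smoothness the intervals $I(y)$ can have length of order $\delta$. We will show that for a random $\Pi$, few extra points are needed to meet all the short intervals.

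Let $\Gamma\in\mathcal G_\varepsilon$, and place the origin so that $\varepsilon B\subseteq\Gamma$. For $x\in\mathbb R^m$ let $z_x$ maximize $\langle\cdot,x\rangle$ over the polar body $\Gamma^\circ$. Define a convex body and a norm by
$$F(x)=\{z\in\Gamma^\circ:\langle z_x-z,x\rangle\le\delta\},\qquad\|q\|_x=\max_{z,z'\in F(x)}\langle z-z',q\rangle.$$

**Lemma 6.1** *If $\|q\|_x\le\delta/4$, then $\langle z_{x+q}-z_x,x+q\rangle\le\delta/4$ and $\frac12\|\cdot\|_x\le\|\cdot\|_{x+q}\le2\|\cdot\|_x$.*

PROOF. For $z\in\Gamma^\circ$ put $a(z)=\langle z_x-z,x\rangle\ge0$. Moving $z$ toward $z_x$ until it enters $F(x)$ shows that
$$|\langle z-z_x,q\rangle|\le\max\{\delta,a(z)\}/4.$$
So $\beta:=\langle z_{x+q}-z_x,x+q\rangle$ lies in $[0,\delta/4]$. Moreover,
$$\langle z_{x+q}-z,x+q\rangle=\beta+a(z)-\langle z-z_x,q\rangle.$$
Hence $\{a\le\delta/2\}\subseteq F(x+q)\subseteq\{a\le2\delta\}$. This places $F(x+q)$ between the images of $F(x)$ under the homotheties with center $z_x$ and ratios $\frac12$ and $2$. □

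Let $U(x)=\{x+q:\|q\|_x\le\delta/20\}$. For $x\in\partial\Gamma$, the set $F(x)$ contains a homothetic copy of $\Gamma^\circ$ with ratio $c\delta$. So $c\delta|q|\le\|q\|_x\le C|q|$. Choose a maximal family of points $x_j\in\partial\Gamma$ with disjoint sets $U(x_j)$. The family is finite and

$$\sum_j\operatorname{vol}U(x_j)\le C.\tag{6}$$

For any $x\in\partial\Gamma$, the set $U(x)$ meets some $U(x_j)$. Comparing both norms with the norm at a common point gives $\|\cdot\|_{x_j}\le4\|\cdot\|_x$, and then $\|x-x_j\|_{x_j}\le\delta/4$. Since $\langle z_x,x\rangle=1$, *Lemma 6.1* yields

$$\|\cdot\|_{x_j}\le2\|\cdot\|_x,\qquad\langle z_{x_j},x\rangle\ge1-\delta/4.\tag{7}$$

**Theorem 6.1** *Every $\Gamma\in\mathcal G_\varepsilon$ satisfies $N(\delta)\le C\delta^{-(m-1)/m}$, with $C$ depending only on $m,\Omega_0,\varepsilon$. The cuts can be taken polyhedral.*

PROOF. Take an $\varepsilon/100$-net of $\Gamma+\frac\varepsilon2B$ with $\nu\le C$ points. Move each point by a random vector uniform in $\frac\varepsilon{100}B$, and let $\Pi$ be the convex hull of the resulting points. Then $\Gamma+\frac\varepsilon4B\subseteq\Pi\subset\operatorname{int}\Omega_0$. Put $r=\delta^{d/m}$, and start with $L$ equal to the set of multiples of $r$ in $(0,1)$.

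Let $x\in\partial\Gamma$ and $y=(1+2\delta)x$. Suppose that $I(y)$ misses $L$, so that its length is at most $r$. For $z\in F(x)\cap\operatorname{int}\Gamma^\circ$ we have $h(z)<1<\langle z,y\rangle$, and hence $1/h_\Pi(z)\in I(y)$. Thus $h_\Pi$ varies by at most $Cr$ on $F(x)$.

It follows that $F(x)$ is covered by $\nu$ slabs, one for each random point $v$, on which $\langle\cdot,v\rangle$ varies by at most $Cr$. One slab holds at least a fraction $1/\nu$ of the volume. A slab of relative width $\theta$ holds at most a fraction $m\theta$ of the volume of a convex body. So $\|v\|_x\le Cr$ for some $v$. For the index $j$ in (7), this gives $\|v\|_{x_j}\le C_1r$, with $C_1$ not random.

Call $j$ *bad* if $\|v\|_{x_j}\le C_1r$ for one of the random points $v$. For each bad $j$, add the number $(1+\delta)/h_\Pi(z_{x_j})$ to $L$. For $y$ and $j$ as above, (7) gives
$$h(z_{x_j})<1+\delta<\langle z_{x_j},y\rangle.$$
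So the enlarged $L$ meets $I(y)$ for every $y\in\partial((1+2\delta)\Gamma)$.

It remains to count the bad indices. Since $\|x_j\|_{x_j}\le\delta$, the convex body $U(x_j)$ has a chord of length at least $\varepsilon/10$ parallel to $x_j$. Its projection along $x_j$ therefore has $d$-volume at most $C\operatorname{vol}U(x_j)$. The set $\{q:\|q\|_{x_j}\le C_1r\}$ is a copy of $U(x_j)$ scaled by $20C_1r/\delta$. Projecting the random points along $x_j$, we get
$$\Pr(j\text{ is bad})\le C(r/\delta)^d\operatorname{vol}U(x_j).$$
By (6), some choice of $\Pi$ has $|L|\le1/r+C(r/\delta)^d\le C\delta^{-d/m}$. *Lemma 5.2* gives a run of accuracy $C\delta$. Rescaling $\delta$ finishes the proof. □

**7. A lower bound for arbitrary bodies** The hard bodies are balls with many small random facets. A cut helps with a facet only if its apex nearly lies in the hyperplane of that facet. For $m\ge4$ we also use the order of the apexes to limit the number of possible runs.

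**Theorem 7.1** *Suppose $\Omega_0$ contains a ball of radius $3\varepsilon$. For every small $\delta$ there is $\Gamma\in\mathcal G_\varepsilon$ such that*
$$N(\delta)\ge c\,\delta^{-(m-1)/m}\quad\text{if }m\ge4,\qquad N(\delta)\ge c\,\delta^{-2/3}\big(\ln\tfrac1\delta\big)^{-1/3}\quad\text{if }m=3.$$

PROOF. Scale and translate so that $\varepsilon=\frac12$ and $\frac32B\subseteq\Omega_0$. Put $\rho=\delta^{1/m}$ if $m\ge4$, and $\rho=(\delta/\ln\frac1\delta)^{1/3}$ if $m=3$.

Take a $3\rho$-separated set of $n\asymp\rho^{-d}$ points on $\mathbb S$. Choose $u_1,\dots,u_n\in\mathbb S$ independently, each uniform within distance $\rho$ of one of these points. Let $X_1,\dots,X_q\subseteq\mathbb S$ be fixed sets of measure at most $\mu$. By independence, the probability that there are disjoint $p$-element subsets of $\{u_j\}$, one in each $X_l$, is at most

$$\big((Cn\mu)^p/p!\big)^q.\tag{8}$$

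Let $b=1-\rho^2/8$ and $\Gamma=\{y\in B:\langle u_j,y\rangle\le b\text{ for all }j\}$. The pieces removed from $B$ are disjoint. So $\Gamma$ contains the $d$-dimensional disk of radius $\rho/3$ centered at $bu_j$ and orthogonal to $u_j$.

Consider any run of accuracy $\delta$ and length $k$. Assign $u_j$ to a cut $i$ that excludes $(b+2\delta)u_j$. That cut lies in a half-space $\langle u,\cdot\rangle\le\beta$, with $|u|=1$, which has $v_i$ on its boundary and excludes the same point. Writing $u^\perp$ for the component of $u$ orthogonal to $u_j$, we have
$$b\langle u,u_j\rangle+\tfrac\rho3|u^\perp|\le\beta<(b+2\delta)\langle u,u_j\rangle.$$
So $|u-u_j|$ and $|\beta-b|$ are $O(\delta/\rho)$. With $w$ a large enough multiple of $\delta/\rho$,

$$|\langle u_j,v_i\rangle-b|\le w,\qquad\langle u_j,v_{i'}-v_i\rangle\le2w\quad\text{for all }i'\ge i.\tag{9}$$

The projection of spherical measure onto a line has bounded density. Hence each band $\{u\in\mathbb S:|\langle u,v\rangle-b|\le2w\}$ has measure at most $Cw$.

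*The case $m=3$.* Here $nw\asymp\ln\frac1\delta$. Apply (8) with $q=1$ and $p$ a large multiple of $\ln\frac1\delta$, and take a union bound over the bands of a $w$-net of $\Omega_0$. For some choice of the $u_j$, each of these bands has fewer than $p$ points. By (9), $k\ge n/p\ge c\rho/\delta$, as claimed.

*The case $m\ge4$.* Now $nw\asymp1$. Let $p$ be a large integer, fixed below; the constants $C$ do not depend on it. Split the points assigned to each cut into *groups* of $p$ points and a remainder of fewer than $p$. Give each group the apex of its cut. For a group $G$ put
$$\omega(G)=\min_{e\in\mathbb S}\max_{u\in G}|\langle u,e\rangle|.$$
The *type* of $G$ is the least integer power $\sigma$ of $2$ with $\sigma\ge\max\{\omega(G),w\}$.

We claim that the groups of type $\sigma$ can be listed so that the polygonal path from $0$ through their apexes has length at most $(Cp/\sigma)^{m+1}$. This is clear if $\sigma<2w$, since there are at most $n$ groups.

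Otherwise $\omega(G)>\sigma/2$. Let $x$ be the vector from the apex of $G$ to the same or a later apex. By (9), the numbers $2w-\langle u,x\rangle$, $u\in G$, are nonnegative. Bounding each by their sum, we get
$$\tfrac\sigma2|x|\le\max_{u\in G}|\langle u,x\rangle|\le4pw-\Big\langle\sum_{u\in G}u,x\Big\rangle.$$
Round $\sum_{u\in G}u$ to a point $s$ of a $\sigma/4$-net of $pB$. Then $\frac\sigma4|x|\le4pw-\langle s,x\rangle$. Sum this over consecutive groups with the same $s$, in the order of the run. The last term telescopes, so their apexes form a path of length at most $Cp/\sigma$. There are at most $(Cp/\sigma)^m$ values of $s$. Joining the paths proves the claim.

Suppose there are at least $q=\lceil\sigma n/(8p)\rceil$ groups of type $\sigma$, and take the first $q$ on the path. Round their apexes to the lattice $\frac wm\mathbb Z^m$. The increments form a vector in $\mathbb Z^{mq}$ of $\ell_1$-norm at most $M=n(Cp/\sigma)^{m+1}$. The number of such vectors is at most
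$$2^{mq}\binom{\lceil M\rceil+mq}{mq}\le(CM/q)^{mq}\le(Cp/\sigma)^{m(m+2)q}.$$
Also round the minimizer $e$ of each group to a $\sigma$-net of $\mathbb S$. With the rounded $v$ and $e$, the group lies in
$$X=\{u\in\mathbb S:|\langle u,v\rangle-b|\le2w,\ |\langle u,e\rangle|\le2\sigma\}.$$

The set $X$ has measure at most $Cw\sigma$. For $\sigma\ge c$ this follows from the bound for a band. For smaller $\sigma$, if $X\neq\emptyset$ then the component of $v$ orthogonal to $e$ has length at least $\frac14$. So $X$ projects into a parallelogram of area $Cw\sigma$ in the plane of $v$ and $e$. For $m\ge4$, the projection of spherical measure onto a plane has bounded density.

By (8), the probability that some run has $q$ groups of type $\sigma$ is at most
$$\Big[(Cp/\sigma)^{m(m+3)}\,\frac{(C\sigma)^p}{p!}\Big]^q.$$
Fix $p$ so that the bracket is at most $\sigma/4$ for all $\sigma\le1$. These probabilities then sum to at most $\frac12$. So for some choice of the $u_j$, every run has at most $\sigma n/(8p)$ groups of each type $\sigma$. The groups then contain at most $n/4$ points in total, and the remainders contain the rest. Therefore $kp\ge3n/4$, and $n\asymp\delta^{-d/m}$. □

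**8. Second order cone cuts** For ellipsoids, *Lemma 5.1* can be used with cuts of exactly the kind allowed in [2].

**Theorem 8.1** *If $\Gamma$ is an ellipsoid, then $N_{\rm soc}(\delta)\le C\,\delta^{-1-(m-3)/(2e)}\ln^{m-1}\frac1\delta$.*

PROOF. After an affine map, $\Gamma=B$. Call a round sphere $Z\subset\mathbb S$, possibly a single point, *admissible* if $Z\subset\mathcal N(v)$ and $\langle\cdot,v\rangle$ is constant on $Z$ for some vertex $v$ of $\Pi$. This constant exceeds $1$. The cone generated by $Z$ is an injective linear image of a Lorentz cone, so (5) is a second order cone cut.

Given finitely many admissible spheres, choose each $\lambda<1$ so that $1<\langle u,\lambda v\rangle\le1+\delta/2$ on $Z$ and the apexes are distinct. Let $\ell$ be a power of $2$ comparable to a small multiple of $\sqrt\delta$. If the spheres are $C\ell$-dense in $\mathbb S$, the run given by *Lemma 5.1* has accuracy $\delta$. We now construct such spheres.

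Triangulate the closures of the cones $\mathcal N(v)$. Then $\mathbb S$ is covered by finitely many images of $[0,1]^d$ under maps
$$\Phi(x)=\frac{g_0+\sum_jx_jg_j}{|g_0+\sum_jx_jg_j|},$$
where $g_0,\dots,g_d$ generate one of the simplicial cones. Each $\Phi$ is bi-Lipschitz on bounded sets. It sends positive vectors into the corresponding $\mathcal N(v)$, and affine subspaces into great spheres.

It is enough to treat $[\ell,1]^d$. This is a union of $O(\ln^d\frac1\delta)$ boxes $\prod_j[s_j,2s_j]$ with dyadic $s_j\ge\ell$. Fix a box, number its coordinates so that $s_1\ge\dots\ge s_d$, and fix $q\in\{2,\dots,d\}$.

Restrict the last $d-q$ coordinates to multiples of $\ell$. Divide the range of the first $q$ coordinates into cubes of side $\kappa s_q$, where $\kappa$ is a small dyadic constant. This gives at most $C(s_q/\ell)^{-q}\prod_j(s_j/\ell)$ cubes of dimension $q$, which are $C\ell$-dense in the box.

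The image $X$ of one cube lies in a great $q$-sphere. On that sphere the level sets of $\langle\cdot,v\rangle$ are parallels around a pole. Choose $O(s_q/\ell)$ points of $X$ whose parallels come within $\kappa\ell$ of every point of $X$. Within each of these parallels, take the spheres centered at the chosen point with intrinsic radii $0,\kappa\ell,2\kappa\ell,\dots$, up to $2(\operatorname{diam}X+\kappa\ell)$.

These $O((s_q/\ell)^2)$ spheres come within $C\ell$ of every point of $X$. They stay in the great $q$-sphere, within $C\kappa s_q$ of $X$. For small $\kappa$ their preimages have positive coordinates, so they are admissible.

Write $s_j/\ell=\ell^{-a_j}$ with $a_j\in[0,1]$. The box has used $O(\ell^{-E})$ spheres, where $E=\sum_ja_j-(q-2)a_q$. Choose $q$ to maximize $M=(q-2)a_q$. If $M=0$, then $E\le2$. Otherwise $a_{i+2}\le\min\{1,M/i\}$ for $1\le i\le d-2$, and
$$E\le2+\int_0^{d-2}\min\{1,M/x\}\,dx-M=2+M\ln\frac{d-2}{M}\le2+\frac{d-2}{e}.$$
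Summing over the boxes gives the bound. □

**9. On packings** In this section we work in $\mathbb R^d$. A *packing* is a family of disjoint open sets, called its members. It is a *complete packing* of $U$ if the members lie in $U$ and cover almost all of it.

**Definition 9.1** *The number $\alpha=\alpha_d$ is the infimum of all $t$ for which the unit cube has a complete packing by balls whose radii satisfy $\sum r_i^t<\infty$.*

Suppose such a packing is given, with $d-1\le t\le d$. Consider the part of the cube not covered by balls of radius greater than $\ell$. Its $\ell$-neighborhood has volume at most

$$C\ell+C\sum_{r_i\le\ell}r_i^d+C\ell\sum_{r_i>\ell}r_i^{d-1}=O(\ell^{d-t}).\tag{10}$$

So the residual set has Hausdorff dimension at most $t$, and Larman's theorem gives $\alpha>d-1$.

We need to show that $\alpha$ does not depend on the container and is stable when the balls are slightly deformed. From now on $d-1<t<d$. For a bounded open set $G$ put
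$$J(G)=\int_G\operatorname{dist}(x,G^c)^{t-d}\,dx.$$
By (2), for $T$ convex and $W$ a ball of radius $b$,

$$\int_{\{x\in W:\ \operatorname{dist}(x,\partial T)\le a\}}\operatorname{dist}(x,\partial T)^{t-d}\,dx\le Cb^{d-1}a^{t+1-d}.\tag{11}$$

In particular, $J(T)\le C(\operatorname{diam}T)^t$ for bounded open convex $T$. The *leftover* of a finite packing in an open cube is the cube minus the closures of the members.

**Lemma 9.1** *Let $\mathcal F$ be a family of open convex sets and let $M>0$. Suppose every open axis-parallel cube, of side $s$, contains a finite packing from $\mathcal F$ with $\sum(\operatorname{diam}T)^t\le Ms^t$ and with leftover satisfying $J(G)\le s^t/(4\sqrt d)$. Then every bounded open convex set has a complete packing from $\mathcal F$ with $\sum(\operatorname{diam}T)^t<\infty$.*

PROOF. The maximal open dyadic cubes in a bounded open set $G$ cover almost all of it. On such a cube of side $s'$ we have $\operatorname{dist}(x,G^c)\le2\sqrt d\,s'$. So their sides satisfy $\sum(s')^t\le2\sqrt d\,J(G)$.

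Decompose the given convex set in this way, pack each cube, decompose each leftover, and repeat. The sum of the $t$-th powers of the sides is finite at first and is at least halved in each generation. This gives both completeness and summability. □

The lemma implies the known inequality $\alpha<d$. Indeed, some finite ball packing of the unit cube has leftover volume below $1/(4\sqrt d)$, and $J(G)\to\operatorname{vol}G$ as $t\uparrow d$.

**Definition 9.2** *An open convex set $T$ is $\eta$-*round*, with center $z$ and radius $r$, if $B(z,r)\subseteq T\subseteq B(z,(1+\eta)r)$.*

**Lemma 9.2** *Let $\alpha<t<d$. There is $\eta>0$ with the following property. If a family $\mathcal F$ of $\eta$-round sets has a member with each prescribed center and radius, then every bounded open convex set has a complete packing from $\mathcal F$ with $\sum r_i^t<\infty$.*

PROOF. Fix a complete packing of the unit cube by balls $B_i$ with $\sum r_i^t<\infty$. Keep the first $n$ balls. Replace each by a concentric $\eta$-round set $T_i\subseteq B_i$ of radius $r_i/(1+\eta)$, and let $G$ be the leftover.

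On $B_i\setminus\overline{T_i}$, the distance to $G^c$ is at least the smaller of the distances to $\partial B_i$ and $\partial T_i$. Both are at most $\eta r_i$. By (11),
$$J(G)\le C\eta^{t+1-d}\sum_{i\le n}r_i^t+C\sum_{i>n}r_i^t.$$
Choose $n$ large and $\eta$ small. By scaling, *Lemma 9.1* applies. □

**Lemma 9.3** *Suppose a packing by balls has $\sum r_i^t<\infty$ and covers almost all of an open ball $U$, but not the center of $U$. Then $\alpha\le t$.*

PROOF. We first use an inversion to shrink the part about which nothing is known. We then make all balls small, and finally cut out a cube.

*Step 1.* Some member has a boundary point $x\in U$. Normalize this member to be $D=B(0,1)$. For small $s$, the set $B(x,s)\setminus\overline D$ is connected and its convex hull meets $D$. So it is not covered by the other members. Hence there are uncovered points $p\notin\overline D$ arbitrarily near $x$. Put $p^*=p/|p|^2$ and
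$$f(y)=(1-|p^*|^2)\frac{y-p^*}{|y-p^*|^2}-p^*.$$
This Möbius map is Lipschitz on the exterior of $D$, sends that exterior onto $D\setminus\{-p^*\}$, and satisfies $f(p)=0$. The images of the other members are balls in $D$ that miss $0$, so their radii are at most $\frac12$. As $p\to x$, the diameter of $f(U^c)$ tends to $0$.

Thus, for any $\rho>0$, there is a packing in $D$ with radii at most $\frac12$ and $\sum r^t<\infty$ that covers almost all of $D$ outside one exceptional ball of radius $\rho$.

*Step 2.* Fix $\sigma\in(0,\frac1{2\sqrt d})$. Replace each ball of radius greater than $\sigma$ by a scaled copy of this packing, and repeat until none remains. The total number of copies is at most $n(\sigma)=\sigma^{-d}(1+\log_2\frac1\sigma)$, independently of $\rho$. We obtain a packing with radii at most $\sigma$, with $\sum r^t<\infty$, and with at most $n(\sigma)$ exceptional balls of radius at most $\rho$.

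*Step 3.* Let $0<a\le b$, and consider cubes with a fixed center and half-side uniform in $[b,2b]$. A ball of radius $r$ meets the boundary of the cube with probability at most $2r/b$. The balls of radius at most $a$ that can meet it have total volume at most $Cb^d$. So for one of these cubes, the balls of radius at most $a$ that meet its boundary satisfy
$$\sum r^t\le Ca^{t+1-d}b^{d-1}.$$
Use this with $a=\sigma$ and $b=1/(2\sqrt d)$ to choose a cube $W\subseteq D$ centered at $0$. Use it with $a=b=\rho$ to choose cubes $W_i$ containing the exceptional balls.

Keep the balls that lie in $W$, except those of radius at most $\rho$ that meet some $\overline{W_i}$. Then drop a tail with $\sum r^t\le\sigma$, so that finitely many remain. Let $G$ be the leftover in $W$.

Almost every point of $G$ outside the $W_i$ lies in a discarded ball of one of three kinds. The ball meets $\partial W$, or it has radius at most $\rho$ and meets some $\partial W_i$, or it is in the tail. Its intersection with $W$ is a convex subset of $G$, and so contributes at most $Cr^t$ to $J(G)$.

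Each $W_i$ meets at most $C$ kept balls, since these are disjoint and have radius greater than $\rho$. Applying (11) to these balls, to $W$ and to $W_i$, we see that $G\cap W_i$ contributes at most $C\rho^t$. Therefore
$$J(G)\le C\big(\sigma^{t+1-d}+\sigma+n(\sigma)\rho^t\big).$$
Choose $\sigma$ small, then $\rho$ small, and apply *Lemma 9.1* to the family of all balls. □

Applied to the Apollonian packing, this lemma gives $\alpha_2<1.3057$. Next we turn it into a statement about finite packings by nearly round sets.

**Definition 9.3** *Given a family of $\eta$-round sets, a ball $B(x,s)$ is a* gap *if $x$ lies in no member and $B(x,s)$ meets no member of radius greater than $20s$.*

**Lemma 9.4** *Let $\eta\le1/20$, and let $T$ be a member with center $z$ and radius $r$. Suppose the members are disjoint within $B(z,4r)$. Then there is $x\in\partial T$ such that $B(x,s)$ is a gap for all $s\in[r/20,r/10]$.*

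PROOF. Let $r=1$. It suffices to find $x\in\partial T$ at distance at least $0.1$ from all other members of radius at least $1$.

By homothety, each point in the closure of a member of radius at least $1$ is within $1+\eta$ of the center of a unit ball inside that member. Suppose some $x\in\partial T$ is closer than $0.1$ to two other such members. Together with $T$, they give three disjoint unit balls with centers $z_i$ within $1.15$ of $x$. This is impossible, since it would give
$$12\le\sum_{i<j}|z_i-z_j|^2\le3\sum_i|z_i-x|^2<12.$$

So the open $0.1$-neighborhoods of these members are disjoint on the connected set $\partial T$. If they covered it, a single one would. By convexity that neighborhood would contain $z$, and the member would meet $T$. □

**Lemma 9.5** *Let $d-1<t<\alpha$. There are $\eta\in(0,1/20]$ and an integer $n$ with the following property. In a finite packing by $\eta$-round sets, every gap of radius $s$ contains, for some $1\le j\le n$, at least $2^{jt}$ disjoint gaps of radius $2^{-j}s$.*

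PROOF. Suppose not. For each $n\ge20$, take a counterexample $\mathcal P_n$ with $\eta=1/n$ and gap $B(0,1)$. Consider its members that meet $B(0,3/4)$. Their radii are at most $20$.

Let $s=2^{-j}$ with $8\le j\le n$. A maximal disjoint family of gaps of radius $s$ in $B(0,1)$ has fewer than $s^{-t}$ elements. So the centers of all such gaps are covered by $s^{-t}$ balls of radius $2s$. By *Lemma 9.4*, each member under consideration with radius in $[10s,20s]$ has such a center on its boundary. Comparing volumes,

$$\#\{\text{members meeting }B(0,3/4)\text{ with radius in }[10s,20s]\}\le Cs^{-t}.\tag{12}$$

For $0\le j<8$, this bound holds by volume alone.

Again let $8\le j\le n$, and let $p\in B(0,1/2)$ lie in no member of radius at least $10s$. There is an uncovered point $x$ within $21s$ of $p$: take $p$ itself, or a boundary point of the member containing it. Either $B(x,s)$ is a gap, or $p$ is within $22s$ of the boundary of a member of radius greater than $20s$. By (2) and (12), the set of such $p$ has volume at most

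$$Cs^{d-t}+Cs\sum_{i=0}^j2^{it}2^{-i(d-1)}\le Cs^{d-t}.\tag{13}$$

List the members under consideration by decreasing radius, padding the list with radius $0$. Pass to a subsequence along which the center and radius in each position converge. The limits of positive radius form a packing by balls that does not cover $0$. By (12), its radii satisfy $r_i\le Ci^{-1/t}$.

For fixed $s$, the members of radius at least $10s$ occupy boundedly many positions. So (13) passes to the limit, and the limit packing covers almost all of $B(0,1/2)$. *Lemma 9.3* gives $\alpha\le t'$ for every $t'\in(t,d)$, a contradiction. □

**10. Complexity of tight cuts** Let $\Gamma$ be smooth. In a run of tight cuts, *Lemma 4.1* shows that each later cap lies inside or outside each earlier one. So the maximal caps form a packing on $\mathbb S$. We will compare it with the packings of the previous section.

Fix $\eta>0$ and $u_0\in\mathbb S$. Represent the direction of $u_0+x$ by $x\in u_0^\perp$. In these coordinates $S(v)$ is given by
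$$\varphi(x):=h(u_0+x)<\langle u_0+x,v\rangle,$$
and every affine function of $x$ occurs on the right for some $v$. The function $\varphi$ is $C^2$ with positive definite Hessian [14, Section 2.5].

Change coordinates linearly so that $\nabla^2\varphi(0)=(1+\eta)^{-1}I$. Multiply the second order Taylor remainder by a cutoff at a small scale. This gives a function $\tilde\varphi$ on $\mathbb R^d$ that equals $\varphi$ on a small ball $U$ around $0$ and satisfies
$$(1+\eta)^{-2}I\preceq\nabla^2\tilde\varphi\preceq I.$$
We call $U$ a *chart*.

Every nonempty set $T=\{\tilde\varphi<\text{affine function}\}$ is $\eta$-round, and all centers and radii occur. Each cap that meets $U$ agrees within $U$ with such a set $T$. If either of the two has its closure in $U$, they coincide, because both are connected.

Large caps need not be nearly round. The next lemma lets us avoid them.

**Lemma 10.1** *For each $\sigma>0$ there is $s_0>0$ such that every packing by caps $S(v)$, with $v\in\Omega_0$ and diameter at least $\sigma$, misses some ball of radius $s_0$ on $\mathbb S$.*

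PROOF. By (4), such packings have boundedly many members, and their apexes stay away from $\Gamma$. If the lemma failed, a limit of apexes would give finitely many disjoint caps whose closures cover $\mathbb S$.

Two of these closures share at most one point. Indeed, smoothness gives $h(u+u')<h(u)+h(u')$ for distinct $u,u'\in\mathbb S$. Two common points $u,u'$ would therefore put the direction of $u+u'$ in both open caps.

The boundary of a cap is infinite, since $d\ge2$. So it has a point that lies in no other closure. Near this point there are points outside all the closures, a contradiction. □

**Theorem 10.1** *If $\Gamma$ is smooth, then*
$$\lim_{\delta\to0}\frac{\ln N_{\rm tight}(\delta)}{\ln(1/\delta)}=\frac{\alpha_{m-1}}2.$$

PROOF. *Lower bound.* Fix $t\in(d-1,\alpha)$, and take $\eta$ and $n$ from *Lemma 9.5*. Choose finitely many charts $U$ such that the balls $\frac12U$ cover $\mathbb S$. Take $\sigma$ small compared with all these charts.

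Consider the maximal caps of a tight run of accuracy $\delta$ and length $k$. By *Lemma 10.1*, some chart contains a ball $B(p,s_1)$, with $p\in\frac12U$, that meets only caps of diameter less than $\sigma$. The number $s_1\le\sigma$ can be taken independent of the run and of $\delta$. In this chart, replace the caps by their $\eta$-round sets, which are disjoint within $U$.

If $B(p,s_1)$ meets a member of radius at least $s_1/10$, apply *Lemma 9.4* to that member. If not, there is an uncovered point within $s_1/4$ of $p$, and it is the center of a gap of radius $s_1/2$. In both cases we have a gap of radius $s_*\in[s_1/200,C\sigma]$ within distance $C\sigma$ of $p$. The members that meet this gap lie in $U$, so they form a packing in $\mathbb R^d$. Discard the others.

As in the proof of *Theorem 5.1*, the caps of the run are $C\sqrt\delta$-dense in $\mathbb S$. Let $\rho$ be a large multiple of $\sqrt\delta$, so that every ball of radius $\rho$ in the gap meets a member.

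Using *Lemma 9.5*, repeatedly replace each gap of radius at least $2^n\rho$ by smaller ones. The sum of the $t$-th powers of the radii never decreases. We end with at least $(2^{-n}s_*/\rho)^t$ disjoint gaps with radii in $[\rho,2^n\rho)$. Each meets a member, whose radius must be at most $20\cdot2^n\rho$. Such a member meets boundedly many of these gaps. Hence $k\ge c\delta^{-t/2}$.

*Upper bound.* Fix $t\in(\alpha,d)$, and take $\eta$ from *Lemma 9.2*. Up to a null set, divide $\mathbb S$ into finitely many small open spherical polytopes, each with closure in a chart. Applying the lemma to each of them, we get a complete packing of $\mathbb S$ by caps
$$S_i=S(x_i+r_i^2u_i),\qquad\sum r_i^t<\infty.$$
Here $x_i\in\partial\Gamma$ has normal $u_i$, and we have used (4) to compare radii. If the polytopes are small enough, all the apexes lie in $\operatorname{int}\Omega_0$, and $\langle\cdot,u_i\rangle\ge\frac12$ on $S_i$.

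Let $\ell$ be a small multiple of $\sqrt\delta$. For each $i$ with $r_i>\ell$, make the tight cuts at
$$x_i+(j\ell)^2u_i,\qquad1\le j<r_i/\ell,$$
in order of decreasing $j$. Their closed caps are strictly nested inside $S_i$. By *Lemma 4.1*, all these cuts together form a run. Its length is at most $\sum_{r_i>\ell}r_i/\ell\le C\ell^{-t}$.

By *Lemma 4.2* and (4), each point of such an $S_i$ is within $C\ell$ of the boundary of one of these caps. So by *Lemma 4.1* and (4), any surviving point at distance $\delta$ from $\Gamma$ has its normal in
$$R=\mathbb S\setminus\bigcup_{r_i>\ell}S_i.$$

We finish greedily. While the current set is not inside $\Gamma+\delta B$, it has an interior point $x+\delta u$ at distance $\delta$ from $\Gamma$, with normal $u\in R$. The point $x+\frac\delta2u$ is also interior, and we make the tight cut there. This cut enforces $\langle u,y\rangle\le h(u)+\delta/2$. By (3), any normal $u'$ chosen later satisfies
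$$(b_0+\delta/2)|u-u'|^2\ge\delta/2.$$
So the chosen normals form a $c\ell$-separated subset of $R$. The computation (10), carried out in the charts, shows that the $\ell$-neighborhood of $R$ has measure $O(\ell^{d-t})$. The greedy stage therefore stops after $O(\ell^{-t})$ cuts, and $N_{\rm tight}(\delta)\le C\delta^{-t/2}$. □

The tight cuts of an ellipsoid are themselves second order cone cuts. Also $\alpha_{m-1}>m-2$, and $2+(m-3)/e<m-2$ for $m\ge5$. Comparing *Theorem 10.1* with *Theorems 5.1* and *8.1* gives the last result.

**Corollary 10.1** *For every smooth $\Gamma$, the ratio $N_{\rm tight}(\delta)/N(\delta)$ grows at least like a positive power of $1/\delta$. For an ellipsoid with $m\ge5$, so does $N_{\rm tight}(\delta)/N_{\rm soc}(\delta)$.*

**11. Conclusions and future work** Measured in oracle calls, central conic cuts can approximate every convex body with an exponent below $1$ in each fixed dimension. The exponent for half-spaces grows linearly with the dimension.

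For smooth bodies, reaching the best rate requires cuts that leave room for later queries. In $\mathbb R^3$ the exponent is $1$ for half-spaces and $\frac12$ for the best cones, while for tight cuts it lies strictly between $\frac12$ and $0.653$. In any dimension, tight cuts improve the exponent of half-spaces by less than $\frac12$.

We have not removed the logarithmic factor in *Theorem 7.1* for $m=3$. We also do not know the optimal exponent for second order cone cuts, since *Theorem 8.1* is only an upper bound. The polyhedral cuts of *Sections 5* and *6* may have many rows, so the tradeoff between the number of calls and the barrier parameter remains to be studied. Finally, our constructions use full knowledge of $\Gamma$. It is open which of these rates can be reached when the apexes are chosen by a prescribed centering rule.
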